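# SPARE BUDGET BUYS FAST RATES: MINIMAX REGRET FOR RECALIBRATED ROUTING OF LLM JUDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A budgeted router assigns LLM judges to items so as to maximize a metric such as the $F_\beta$ score. The best known regret bound for this problem has three terms: a margin term $n^{-(1+\alpha)/(2+\alpha)}$, a term for errors in the fitted score, and a term for nearly tied routers that can be as large as $n^{-1/2}$. We give a procedure that removes the second term without any new assumption. It also removes the third, together with the gap assumption behind it, when an optimal router leaves some budget unused and pairs of call plans satisfy the conditions already imposed on single plans. The procedure spends the unused budget on a second plan for a random fraction of the items. We determine the minimax regret as a function of this slack. The rate is sharp up to constants in the sample size, the slack, the confidence level, and the numbers of cells, features, and plans.

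## 1 INTRODUCTION

A platform that screens content with LLM judges must decide which judges see each item while keeping the average cost within a budget. ReCal-Route learns this decision from $n$ labeled items. It assigns a call plan to each cell of a context partition and thresholds a fitted probability of the positive label. Its main guarantee (Anonymous, 2027, Theorem 2) bounds the $F_\beta$ regret by

$$
O_p\Big(n^{-\frac{1+\alpha}{2+\alpha}}+a_n^{(1+\alpha)/\nu}+\mathbf 1\{\gamma\ge 1/2\}\,n^{-\gamma}\Big). \tag{1}
$$

Here $\alpha$ is a margin exponent (Tsybakov, 2004), $a_n$ is the error of the fitted score, and $\nu$ measures how strongly that score is compressed near its cutoff. The theorem assumes that near-optimal routers have gaps equal to zero or of order $n^{-\gamma}$, and that they leave a fixed amount of budget unused. The preprint version (Vu et al., 2027) allows a learned partition, with $\log n/n$ in place of $1/n$ in the first term.

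Anonymous (2027) gives lower bounds for all three terms, but two of these bounds depend on restricting the learner. First, the bound for the score term requires the final decision to threshold the fitted score. Second, the bound for the gap term allows only one plan per item, even though the budget is not exhausted.

Lifting the second restriction changes the rate. If two nearly tied routers rarely disagree, the difference between their values can be estimated very accurately. If they often disagree, a margin condition forces the best rule based on both outputs to be clearly better than either. Running both on a small fraction of items then makes up for choosing the wrong one.

This reasoning comes from model aggregation. For strongly convex losses, the star algorithm of Audibert (2007) attains a fast rate by combining two predictors. Saad and Blanchard (2021) show that two experts at prediction time are necessary and sufficient, using pairwise confidence bounds like those in our Step 2. Bousquet and Zhivotovskiy (2021) obtain fast classification rates through abstention at a cost below one half. In our problem, the metric has no strong curvature and abstention earns nothing. The gain from a second call has to be learned and paid for, and its budget enters the minimax rate. For a single classifier under 0–1 loss, the optimal rate under Tsybakov noise is due to Hanneke et al. (2026).

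**Contributions.** **(i) Method:** We propose Slack-Route, which calls at most two plans per item. It needs no knowledge of the margins, the gaps, or the slack of the best router. **(ii) Upper bounds:** Under weaker hypotheses than those of (1), we delete the term $a_n^{(1+\alpha)/\nu}$. If pairs of plans satisfy the same conditions as single plans, no gap assumption is needed. With $K$ cells, $D$ features, and $M$ plans, the regret against any router with slack $\kappa\in[0,1]$ is then, at fixed confidence, at most a constant times

$$
\Big(\frac{KD}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}+\min\left\{\sqrt{\frac{K\log M}{n}},\ \Big(\frac{K\log M}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}\kappa^{-\frac{\alpha}{2+\alpha}}\right\}. \tag{2}
$$

For fixed dimensions and fixed positive slack, only the first term of (1) remains. **(iii) Lower bound:** We prove that (2) is minimax optimal for all $\kappa$ up to an absolute constant. This holds even among policies that call any number of plans adaptively.

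## 2 FRAMEWORK

### 2.1 Training data

Each item has a label $Y\in\{0,1\}$ and a context $Z$ that is available before any call. There is a set $\mathcal A$ of $M\ge2$ plans, such as single judges or cascades. Plan $a$ returns $X_a$ at a possibly random cost $c_a$. We scale costs to lie in $[0,1]$ and write $B>0$ for the budget per item. A training record contains $(Y,Z,(X_a,c_a)_{a\in\mathcal A})$.

For each $a,a'\in\mathcal A$, we fix a *joint plan* $a\sqcup a'$. It costs at most $2$, its output determines both $X_a$ and $X_{a'}$, and this output can be computed from a training record. The default choice runs both plans. If $\mathcal A$ contains a plan that calls every judge, that plan may serve as every $a\sqcup a'$.

### 2.2 Single and joint routers

Fix a partition $\chi$ of the contexts into $K$ cells. Let $\Pi$ be the $M^K$ routers that assign one plan to each cell, and put $C_\pi=\mathbb E[c_{\pi(Z)}]$. The *joint router* $\pi\sqcup\pi'$ runs $\pi(Z)\sqcup\pi'(Z)$. Let $\Pi_2$ be the set of joint routers.

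A router $\sigma\in\Pi\cup\Pi_2$ reveals $U_\sigma=(Z,X_{\sigma(Z)})$. Each plan and joint plan has a fixed feature map of dimension at most $D$, including a constant coordinate. Let $\mathcal D_\sigma$ contain the rules that, within each cell, apply a strict or weak threshold to a linear function of the features of $U_\sigma$. On a finite set, shifting the intercept turns a weak threshold into a strict one, so $\mathcal D_\sigma$ has VC dimension at most $KD$.

A *policy* $g$ observes $Z$ and an independent random seed, makes zero or more calls, and predicts from what it has seen. Its expected cost is $C(g)$.

### 2.3 Classification metric

Write $P$ for expectation over a fresh item, $\rho=PY$, and $w=1+\beta^2$. A rule or policy that predicts $1$ with probability $d$ has $F_\beta$ score

$$
F(d)=\frac{wP(Yd)}{H(d)},\qquad H(d)=Pd+\beta^2\rho .
$$

Let $V_\sigma$ be the supremum of $F$ over all rules based on $U_\sigma$, and define

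$$
p_\sigma=\mathbb P(Y=1\mid U_\sigma),\quad \tau_\sigma=V_\sigma/w,\quad d^\star_\sigma=\mathbf 1\{p_\sigma>\tau_\sigma\},\quad S_\sigma=|p_\sigma-\tau_\sigma| .
$$

The benchmark is the same as in (1), namely $V(B)=\max\{V_\pi:\pi\in\Pi,\ C_\pi\le B\}$. We assume that some router is feasible. A feasible router has gap $\Delta_\pi=V(B)-V_\pi$ and slack $\kappa_\pi=\min\{1,B-C_\pi\}$.

## 3 METHOD

Slack-Route has five steps. For a confidence parameter $\delta\in(0,1)$, put

$$
e=e_n(\delta)=\sqrt{\frac{K\log M+\log(4/\delta)}{n}} .
$$

**Step 1: fitting the decision rules.** For each $\sigma\in\Pi\cup\Pi_2$, let $\widehat d_\sigma$ maximize the empirical $F_\beta$ score over $\mathcal D_\sigma$ on the first half of the data.

**Step 2: comparing the rules.** Let $\widehat F$, $\widehat\rho$, and $\widehat\mu(d,d')$ be the score, prevalence, and disagreement frequency on the second half. If $\widehat\rho=0$, return the policy that predicts $0$ without a call. Otherwise, with a sufficiently large absolute constant $A_0$, set

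$$
\widehat\lambda=\frac{w}{\beta^2\widehat\rho},\qquad A=A_0\widehat\lambda^2,\qquad W(d,d')=Ae\Big(\sqrt{\widehat\mu(d,d')}+e\Big).
$$

**Step 3: spending the slack.** Let $\bar C_\pi$ be the full-sample average cost of $\pi$ plus $e$. Call $\pi$ *certified* if $\bar C_\pi\le B$. For a certified router, set $\epsilon_\pi=\min\{1,(B-\bar C_\pi)/2\}$ and

$$
G_\pi=\max_{\pi'\in\Pi}\Big[\widehat F(\widehat d_{\pi\sqcup\pi'})-\widehat F(\widehat d_\pi)-W(\widehat d_{\pi\sqcup\pi'},\widehat d_\pi)\Big]_+,\qquad \Gamma_\pi=\frac{\epsilon_\pi G_\pi}{2\widehat\lambda}.
$$

If $G_\pi=0$, the policy $g_\pi$ runs $\pi$. Otherwise it runs a maximizing joint router with probability $\epsilon_\pi$, and $\pi$ with the remaining probability. It predicts with the fitted rule of whichever router it ran. Its index is

$$
J_\pi=\widehat F(\widehat d_\pi)+\tfrac12\Gamma_\pi. \tag{3}
$$

The quantity $\Gamma_\pi$ is a lower confidence bound on the gain from the extra calls. Only half of it enters (3), and the other half absorbs selection error.

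**Step 4: thinning the remaining routers.** If $\pi$ is not certified, $g_\pi$ runs it with probability $s_\pi=B/\bar C_\pi$ and otherwise predicts $0$ without a call. Its index is $J_\pi=s_\pi\widehat F(\widehat d_\pi)-2Ae$.

**Step 5: selecting the policy.** Return the policy with the largest index.

> **Algorithm 1** Slack-Route
>
> **Input:** training data, partition, feature maps, $\beta$, $B$, $\delta$.
>
> **Training phase.** Fit the rules and compute the widths (Steps 1–2). Form $(g_\pi,J_\pi)$ for each $\pi\in\Pi$ (Steps 3–4). Choose $\widehat\pi\in\arg\max_\pi J_\pi$.
>
> **Deployment phase.** Apply $\widehat g=g_{\widehat\pi}$, with a fresh seed for each item.

## 4 THEORY

Unless stated otherwise, constants $c,C>0$ depend only on $\beta$, on a positive lower bound for $B$, and on the parameters $\rho_0,L,\alpha,\zeta$ below. We use the conventions $e/0=\infty$ and $x^0=1$.

**Assumption 1.** *The training records and the deployment item are i.i.d., and $\rho\ge\rho_0>0$.*

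**Assumption 2.** *There are $L\ge1$ and $\alpha>0$ such that, for every $\pi\in\Pi$, the rule $d^\star_\pi$ agrees almost surely with a member of $\mathcal D_\pi$, and $\mathbb P(S_\pi\le r)\le Lr^\alpha$ for all $r>0$.*

Assumption 2 follows from the hypotheses of (1). Their decision-alignment condition says that $d^\star_\pi$ thresholds a monotone function of a linear score, which places it in $\mathcal D_\pi$. The first of their three margin inequalities is ours, after enlarging $L$. We do not need the other two inequalities or any convergence of a fitted score.

**Assumption 3.** *The conditions of Assumption 2 hold for every $\sigma\in\Pi_2$, with an exponent $\zeta\in(0,\alpha]$ in place of $\alpha$.*

We also allow $\zeta=0$, which means that nothing is assumed about joint routers.

### 4.1 Regret bound: arbitrary fitted rules

The first result concerns Steps 2–5 alone. It therefore also applies when the rules come from ridge or logistic recalibration. The proof is in Appendix A.2.

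**Theorem 1.** *Suppose Assumption 1 holds and, for some $\zeta\ge0$, $\mathbb P(S_\sigma\le r)\le Lr^\zeta$ for all $\sigma\in\Pi_2$ and $r>0$. In Step 1, let each $\widehat d_\sigma$ be any binary rule based on $U_\sigma$ and fitted on the first half. Put $u=\max_{\sigma\in\Pi_2}\{V_\sigma-F(\widehat d_\sigma)\}$. If $e\le c$, then with probability at least $1-\delta$, we have $C(\widehat g)\le B$ and, for every feasible $\pi\in\Pi$,*

$$
F(\widehat d_\pi)-F(\widehat g)\le Ce\min\Big\{1,\ (e/\kappa_\pi)^{\frac{\zeta}{2+\zeta}}+u^{\frac{\zeta}{2+2\zeta}}\Big\}. \tag{4}
$$

With fixed positive slack and $\zeta>0$, the selection loss is thus $o(e)$ as soon as $e\to0$ and $u\to0$, however slowly.

### 4.2 Regret bound: fast rate without a gap condition

Define

$$
z_n(\delta)=\sqrt{KD/n+e_n(\delta)^2},\qquad \omega(r)=\max\{\Delta_\pi: C_\pi\le B,\ \Delta_\pi\le r\}.
$$

Our main upper bound is proved in Appendix A.3.

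**Theorem 2.** *Suppose Assumptions 1–3 hold with $\zeta\in[0,\alpha]$. Run Algorithm 1 with $e=e_n(\delta)\le c$. Take any $\delta'\in(0,1)$ and put $z=z_n(\delta')$. With probability at least $1-\delta-\delta'$, we have $C(\widehat g)\le B$ and both of the following.*

*(a) For every feasible $\pi\in\Pi$,*

$$
V_\pi-F(\widehat g)\le C\Big[z^{\frac{2+2\alpha}{2+\alpha}}+e\min\{1,\ z+e/\kappa_\pi\}^{\frac{\zeta}{2+\zeta}}\Big]. \tag{5}
$$

*(b) If some optimal router has slack at least $2e$, then*

$$
V(B)-F(\widehat g)\le Cz^{\frac{2+2\alpha}{2+\alpha}}+\omega(Ce). \tag{6}
$$

*When $\delta'=\delta$ and $\zeta\in\{0,\alpha\}$, the right side of (5) is at most $Cr_n(\kappa_\pi)$, where*

$$
r_n(\kappa)=\Big(\frac{KD}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}+e\min\{1,e/\kappa\}^{\frac{\zeta}{2+\zeta}}. \tag{7}
$$

*For the other values of $\zeta$, the same holds with a constant that also depends on $D$.*

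Even at $\zeta=0$, part (a) sharpens the slow-rate bound of Anonymous (2027, Theorem 1). It competes with routers at the full budget $B$, and $KD/n$ enters with an exponent larger than $1/2$.

To compare with (1), we recall the gap condition used there.

**Assumption 4.** *There are a nonempty $\Pi_0\subseteq\Pi$ and fixed $\kappa,\gamma,c_0,c_\Delta,C_\Delta>0$ with the following property. Each router in $\Pi_0$ has slack at least $\kappa$ and gap in $\{0\}\cup[c_\Delta n^{-\gamma},C_\Delta n^{-\gamma}]$, and each other feasible router has gap at least $c_0$.*

**Corollary 1.** *Fix $K,D,M$, let the law vary with $n$, and suppose Assumptions 1–2 hold with common constants.*

*(i) Under Assumption 4, with $\delta=1/n$, the policy is feasible with probability tending to one and*

$$
[V(B)-F(\widehat g)]_+=O_p\Big(n^{-\frac{1+\alpha}{2+\alpha}}+\mathbf 1\{\gamma\ge1/2\}n^{-\gamma}\Big).
$$

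*(ii) Suppose instead that Assumption 3 holds with $\zeta=\alpha$ and that some optimal router has slack at least a fixed $\kappa>0$. Whatever the gaps, if $e_n(\delta)\le c$, then with probability at least $1-2\delta$ the policy is feasible and*

$$
V(B)-F(\widehat g)\le C_{K,D,M,\kappa}\,\{\log(4/\delta)/n\}^{\frac{1+\alpha}{2+\alpha}}.
$$

For example, take $\alpha=2$ and $a_n\asymp n^{-1/2}$. Then (1) gives $n^{-1/4}$ when $\nu=6$, and at best $n^{-1/2}$ when $\gamma=1/2$. Part (ii) gives $n^{-3/4}$ in both cases. Appendix A.4 proves the corollary and extends it to the learned partitions of Vu et al. (2027).

### 4.3 Minimax lower bound

A learner may now return any randomized policy. That policy may skip an item or call any number of plans, choosing each call in light of the earlier outputs. The proof of the next result is in Appendix B.

**Theorem 3.** *Fix $\beta,\alpha>0$ and $\zeta\in[0,\alpha]$. There are $c,L>0$, depending only on these quantities, such that the following holds. Let $K\ge1$, $M\ge2$, $D\ge4$, $0\le\kappa\le1/320$, $0<\delta\le1/16$, and $z_n(\delta)\le c$. There is a routing problem with $K$ cells, $M$ plans of known cost $1$, feature dimension at most $D$, and budget $B=1+\kappa$, in which every learner satisfies*

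$$
\sup_{\mathbb P}\ \mathbb P\big\{C(\widehat g)>B\ \text{ or }\ V(B)-F(\widehat g)\ge c\,r_n(\kappa)\big\}>\delta. \tag{8}
$$

*The supremum is over laws satisfying Assumptions 1–3 with $\rho_0=1/4$.*

Every router in this problem has slack $\kappa$. Theorems 2 and 3 therefore identify (7) as the minimax regret when $\zeta\in\{0,\alpha\}$, and for every $\zeta$ when $D$ is bounded. Slack begins to help once it exceeds the order of $e$. At $\zeta=0$ the routing term remains $e$, so Corollary 1(ii) requires some condition beyond Assumption 2.

### 4.4 When joint routers have a margin

If $\mathcal A$ contains the plan that calls every judge, we may use it as every joint plan. Then $\Pi_2\subseteq\Pi$, and Assumption 2 implies Assumption 3 with $\zeta=\alpha$, even if that plan exceeds the budget. For such libraries, Corollary 1(ii) needs only a subset of the hypotheses of (1).

Assumption 3 also holds, for $\beta\ge1$, in the route experiment that Anonymous (2027, Appendix B.1) uses to prove the $n^{-\gamma}$ lower bound. There, two judges independently flip a fair label with probabilities tending to some $q\in(0,1/(2+\beta^2))$. The joint cutoff is at least $(1-q)/w-o(1)$, where $(1-q)/w>q$, and it stays a fixed distance below $1/2$. The limiting posterior is below $q$ when both judges return $0$ and is at least $1/2$ otherwise. The joint oracle is thus the OR rule, with margin bounded away from zero.

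Finally, the margin inequality with exponent one holds for most $\beta$ under any law. This statement, proved in Appendix A.5, does not address whether the joint oracle lies in $\mathcal D_\sigma$.

**Proposition 1.** *Fix a law with $\rho\ge\rho_0$, a router $\sigma\in\Pi_2$, and $b_0>0$. The set of $\beta^2\in(0,b_0]$ for which $\mathbb P(S_\sigma\le r)>Lr$ for some $r>0$ has outer Lebesgue measure at most $C(\rho_0,b_0)/L$.*

## 5 CONCLUSION AND LIMITATIONS

The score term in (1) disappears when the decision rule is fitted to the metric itself. Under Assumption 3, unused budget also reduces the loss from nearly tied routers, and (7) gives the optimal tradeoff.

These results are statistical. Algorithm 1 assumes exact optimization and enumerates pairs of routers, and we report no experiments. We retain fully observed training data and a benchmark of deterministic routers, and we have not optimized the dependence on $\rho_0$. When $0<\zeta<\alpha$ and $D$ grows, our upper and lower bounds need not match.

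## A SUPPLEMENTARY DETAILS AND PROOFS

### A.1 Loss identities and confidence widths

Put $\lambda=w/(\beta^2\rho)\ge1$. We have $0\le F\le1$ and $w/\lambda\le H\le w$. The identities below are standard (Dinkelbach, 1967; Chzhen, 2020; Anonymous, 2027). Since $wP(Yd')=F(d')H(d')$,

$$
H(d)\{F(d)-F(d')\}=P[(wY-F(d'))(d-d')]. \tag{9}
$$

The same identity holds for empirical measures.

For rules based on $U_\sigma$, the quantity $H(d)\{F(d)-V_\sigma\}=wP[(p_\sigma-\tau_\sigma)d]-\beta^2\rho V_\sigma$ has supremum zero and is maximized by $d^\star_\sigma$. Hence $F(d_\sigma^\star)=V_\sigma$. With $\mathcal L(d)=P[S_\sigma|d-d^\star_\sigma|]$, identity (9) gives

$$
\mathcal L(d)\le V_\sigma-F(d)=\frac{w\mathcal L(d)}{H(d)}\le\lambda\mathcal L(d). \tag{10}
$$

Suppose $\sigma$ has margin exponent $\zeta>0$ and $d$ is binary. Splitting at $S_\sigma=r$, and then taking $r=\mathcal L(d)^{1/(1+\zeta)}$ (or $r\downarrow0$ if $\mathcal L(d)=0$), gives

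$$
\mathbb P(d\ne d_\sigma^\star)\le Lr^\zeta+\frac{\mathcal L(d)}r,\qquad
\mathbb P(d\ne d^\star_\sigma)\le(L+1)\{V_\sigma-F(d)\}^{\frac{\zeta}{1+\zeta}}. \tag{11}
$$

**Lemma 1 (Uniform comparisons).** *Suppose Assumption 1 holds and $e\le c$. With probability at least $1-\delta$, we have $\lambda/2\le\widehat\lambda\le2\lambda$ and $C_\pi\le\bar C_\pi\le C_\pi+2e$ for all $\pi\in\Pi$, and all fitted rules $d,d'$ satisfy*

$$
|\widehat F(d)-F(d)|\le Ae,
$$

$$
|\widehat F(d)-\widehat F(d')-F(d)+F(d')|\le W(d,d')\le Ce\Big(\sqrt{\mathbb P(d\ne d')}+e\Big).
$$

*Proof.* By Hoeffding's inequality, the cost statement fails with probability at most $2M^K\exp(-2ne^2)\le\delta/2$.

Condition on the first half, and let $\widehat P$ be the empirical measure of the second. In this proof, $\lesssim$ hides absolute constants. There are at most $2M^{2K}$ fitted rules, and hence at most $17M^{4K}$ functions $f$ of the forms $Y$, $d$, $Yd$, $d-d'$, $Y(d-d')$, and $|d-d'|$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ all of them satisfy

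$$
|(\widehat P-P)f|\lesssim e\big(\sqrt{Pf^2}+e\big).
$$

For small $c$, this gives $\rho/2\le\widehat\rho\le2\rho$. The empirical denominators then satisfy $\widehat H\ge w/(2\lambda)$ and $|\widehat H-H|\lesssim we$. Consequently,

$$
|\widehat F(d)-F(d)|=\frac{|w(\widehat P-P)(Yd)-F(d)\{\widehat H(d)-H(d)\}|}{\widehat H(d)}\lesssim\lambda e .
$$

Let $\mu=\mathbb P(d\ne d')$. Let $N$ be the right side of (9) and $\widehat N$ its empirical version. Then $|N|\le w\mu$ and

$$
\widehat N-N=w(\widehat P-P)[Y(d-d')]-\widehat F(d')(\widehat P-P)(d-d')+\{F(d')-\widehat F(d')\}P(d-d').
$$

Thus $|\widehat N-N|\lesssim we(\sqrt\mu+e)+\lambda e\mu$. With both denominators evaluated at $d$,

$$
\Big|\frac{\widehat N}{\widehat H}-\frac NH\Big|\le\frac{|\widehat N-N|}{\widehat H}+\frac{|N|\,|\widehat H-H|}{H\widehat H}\lesssim\lambda^2e(\sqrt\mu+e).
$$

Finally, $|\widehat\mu-\mu|\lesssim e(\sqrt\mu+e)$ implies that $\sqrt{\widehat\mu}+e$ and $\sqrt\mu+e$ are within an absolute factor of each other. A large enough $A_0$ gives all the claims. □

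### A.2 Proof of Theorem 1

Work on the event of Lemma 1, on which $A\le C$. Write $f_\pi=F(\widehat d_\pi)$.

**Cost and value of each candidate.** If $\pi$ is certified, then $C(g_\pi)\le C_\pi+2\epsilon_\pi\le B$. Otherwise $C(g_\pi)=s_\pi C_\pi\le B$. This proves feasibility.

For a mixture $d=(1-\epsilon)d_0+\epsilon d_1$, applying (9) twice gives

$$
F(d)-F(d_0)=\epsilon\,\frac{H(d_1)}{H(d)}\{F(d_1)-F(d_0)\}.
$$

The ratio of denominators is at least $1/\lambda\ge1/(2\widehat\lambda)$. If $G_\pi>0$, Lemma 1 shows that the chosen joint rule improves on $\widehat d_\pi$ by at least $G_\pi$. Also, $F(sd)\ge sF(d)$ for $s\in[0,1]$. Therefore

$$
F(g_\pi)\ge\begin{cases}f_\pi+\Gamma_\pi,&\pi\text{ certified},\\ s_\pi f_\pi\ge J_\pi+Ae,&\text{otherwise}.\end{cases} \tag{12}
$$

**A bound for every slack.** In both cases, $F(g_\pi)\ge J_\pi-Ae$. Now fix a feasible $\pi$ and put $R=f_\pi-F(\widehat g)$. If $\pi$ is certified, then $J_\pi\ge f_\pi-Ae$. If it is not, then $s_\pi\ge1-2e/B$ and $J_\pi\ge f_\pi-3Ae-2e/B$. Since $J_{\widehat\pi}\ge J_\pi$, we obtain $R\le Ce$. This proves (4) when $\zeta=0$ or $\kappa_\pi<4e$.

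**The selection inequality.** Suppose $\pi$ is certified and $R>0$. Then $\widehat\pi$ is certified, since otherwise (12) would give $F(\widehat g)\ge J_\pi+Ae\ge f_\pi$.

Put $\Delta=f_\pi-f_{\widehat\pi}$. By (12), $\Gamma_{\widehat\pi}\le\Delta-R$, so $\Delta>0$. By (3) and Lemma 1,

$$
2\Delta\le\Gamma_{\widehat\pi}-\Gamma_\pi+2W(\widehat d_\pi,\widehat d_{\widehat\pi}).
$$

Combining these two inequalities yields

$$
R+\Delta+\Gamma_\pi\le2W(\widehat d_\pi,\widehat d_{\widehat\pi}). \tag{13}
$$

**Disagreement forces a gain.** It remains to treat $\zeta>0$, $\kappa_\pi\ge4e$, and $R>0$. In this case $\pi$ is certified and $\epsilon_\pi\ge\kappa_\pi/4$. Hence $\Gamma_\pi\ge\eta G_\pi$, where $\eta=\kappa_\pi/(16\lambda)\le1$.

Let $\sigma=\pi\sqcup\widehat\pi$, $T=V_\sigma-f_{\widehat\pi}$, and $b=\zeta/(1+\zeta)$. The rules $\widehat d_{\widehat\pi}$, $\widehat d_\pi$, and $\widehat d_\sigma$ are all functions of $U_\sigma$. Their values fall short of $V_\sigma$ by $T$, by $T-\Delta\le T$, and by at most $u$, respectively. By (11), each disagrees with $d_\sigma^\star$ with probability at most $C(T+u)^b$. By the triangle inequality and Lemma 1, the width between any two of them is at most

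$$
\bar W=Ce\{(T+u)^{b/2}+e\}.
$$

Taking $\pi'=\widehat\pi$ in the definition of $G_\pi$ gives $G_\pi\ge T-\Delta-u-2\bar W$. It follows that

$$
\Delta+\Gamma_\pi\ge\eta(\Delta+G_\pi)\ge\eta(T-u)-2\bar W. \tag{14}
$$

If $T\le2u$, then (13) alone gives $R\le2\bar W\le Ce(u^{b/2}+e)$. If $T>2u$, then (13) and (14) give

$$
R\le C'eT^{b/2}-\eta T/2+Ce^2 .
$$

The first two terms have a positive sum only if $T^{1-b/2}<2C'e/\eta$. Their sum is therefore at most $Ce(e/\eta)^{b/(2-b)}$.

Finally, $b/(2-b)=\zeta/(2+\zeta)$ and $b/2=\zeta/(2+2\zeta)$. Since $e\le e/\kappa_\pi\le1$, we also have $e\le(e/\kappa_\pi)^{\zeta/(2+\zeta)}$. Together with $R\le Ce$, this proves (4). □

### A.3 Proof of Theorem 2

We use the following theorem of Li et al. (2001); see also Har-Peled and Sharir (2011). Let $\mathcal E$ have VC dimension at most $v$, and let $Q_m$ be the empirical measure of $m$ independent draws from $Q$. Let $\varepsilon,y\in(0,1/2]$ and $s\ge1$. There is an absolute constant $c_1$ such that, if $m\varepsilon^2y\ge c_1\{v\log(1/y)+s\}$, then with probability at least $1-\exp(-s)$,

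$$
|Q_mE-QE|\le\varepsilon(QE+y)\quad\text{for all }E\in\mathcal E. \tag{15}
$$

The next lemma follows the decomposition into margin bands in Anonymous (2027, Appendix A.4), keeping track of the dimension and the confidence level. Its rate is the $F_\beta$ counterpart of the rate in Hanneke et al. (2026).

**Lemma 2 (Loss of one fitted rule).** *Suppose $\rho\ge\rho_0$ and $\sigma$ satisfies the conditions of Assumption 2. Let $\widehat d$ maximize the empirical score over $\mathcal D_\sigma$ on $m$ i.i.d. records. For $t\ge1$, with probability at least $1-\exp(-t)$,*

$$
V_\sigma-F(\widehat d)\le C\{(KD+t)/m\}^{\frac{1+\alpha}{2+\alpha}} .
$$

*Proof.* Drop the index $\sigma$. Put $v=KD$ and $h=\{(v+t)/m\}^{1/(2+\alpha)}$. We may assume that $h$ is below a small constant, since otherwise a large $C$ makes the claim trivial.

*A local form of (15).* Suppose every set in $\mathcal E$ lies in a set $I$ with $PI\le p$. Let $0<x\le\min\{p,1\}/2$, and suppose $m\varepsilon^2x\ge c_2\{v\log(p/x)+s\}$ for a large absolute constant $c_2$. We claim that, with probability at least $1-3\exp(-s)$,

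$$
|P_mE-PE|\le3\varepsilon(PE+x)\quad\text{for all }E\in\mathcal E. \tag{16}
$$

Replace $p$ by $\min\{p,1\}$. After adjoining an independent uniform coordinate to each record, enlarge $I$ so that $PI=p$. By Chernoff's bound, the number $m_I$ of records in $I$ satisfies $|m_I-mp|\le\varepsilon mp$, except with probability $2\exp(-s)$. Conditionally on which records fall in $I$, apply (15) with $Q=P(\cdot\mid I)$ and $y=x/p$. Its hypothesis holds because $m_I\ge mp/2$. Then

$$
|P_mE-PE|\le\tfrac32p\,\varepsilon(QE+y)+\varepsilon p\,QE,
$$

which gives (16).

*Summing over bands.* Let $I_0=\{S\le h\}$. For $j\ge1$ with $2^{j-1}h<1$, let $I_j=\{2^{j-1}h<S\le2^jh\}$. For a constant $C_1\ge L$, set

$$
\varepsilon_j=2^jh/24,\qquad x_j=C_1h^\alpha2^{-3j/2},\qquad p_j=2C_1(2^jh)^\alpha,\qquad s_j=t+j+5.
$$

Then $m\varepsilon_j^2x_j=C_12^{j/2}(v+t)/24^2$, whereas $\log(p_j/x_j)=\{1+j(\alpha+3/2)\}\log2$. The hypotheses of (16) thus hold for every $j$ when $C_1$ is large and $h$ is small.

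For $d\in\mathcal D$, split $\{d\ne d^\star\}\cap I_j$ into four sets according to the value of $(Y,d^\star)$. Each of the four resulting classes has VC dimension at most $v$. Apply (16) to all of them. The total failure probability is at most $12\sum_j\exp(-s_j)\le\exp(-t)/2$.

For any $\phi\in[0,1]$, the function $(wY-\phi)(d-d^\star)$ is constant on each of these sets and bounded by $w$ in absolute value. Also, $2^jh\le2S$ on $I_j$ for $j\ge1$, and $PI_0\le Lh^\alpha$. Hence, uniformly in $d$ and $\phi$,

$$
\begin{aligned}
|(P_m-P)[(wY-\phi)(d-d^\star)]|&\le3w\sum_j\varepsilon_j\big\{P(\{d\ne d^\star\}\cap I_j)+4x_j\big\}\\
&\le\tfrac w4\mathcal L(d)+Ch^{1+\alpha}.
\end{aligned} \tag{17}
$$

*Using empirical optimality.* Let $\phi$ be the empirical score of $d^\star$. Apply Hoeffding's inequality to $Y$, $d^\star$, and $Yd^\star$. With probability at least $1-\exp(-t)/2$, the empirical prevalence is positive and

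$$
|\phi-V|\le C\sqrt{t/m}\le Ch^{1+\alpha/2}\le h/4.
$$

The empirical score of $\widehat d$ is at least $\phi$. The empirical version of (9), followed by (17) and the first bound in (11) with $r=h$, gives

$$
0\le P_m[(wY-\phi)(\widehat d-d^\star)]\le-w\mathcal L(\widehat d)+\frac h4\Big\{Lh^\alpha+\frac{\mathcal L(\widehat d)}h\Big\}+\frac w4\mathcal L(\widehat d)+Ch^{1+\alpha}.
$$

Thus $\mathcal L(\widehat d)\le Ch^{1+\alpha}$, and (10) completes the proof. □

*Proof of Theorem 2.* Apply Lemma 2 with $m=\lfloor n/2\rfloor$ and $t=\log(2M^{2K}/\delta')$ to each router in $\Pi$. If $\zeta>0$, apply it also to each router in $\Pi_2$, with exponent $\zeta$. With probability at least $1-\delta'$,

$$
u_1:=\max_{\pi\in\Pi}(V_\pi-f_\pi)\le Cz^{\frac{2+2\alpha}{2+\alpha}},\qquad u^{\frac{\zeta}{2+2\zeta}}\le Cz^{\frac{\zeta}{2+\zeta}} .
$$

The second inequality is trivial when $\zeta=0$. Intersect this event with that of Lemma 1. Adding $u_1$ to (4) proves (a).

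For (b), let $\pi$ be an optimal router with slack at least $2e$. It is certified. If $R=f_\pi-F(\widehat g)\le0$, the regret is at most $u_1$. Otherwise $\widehat\pi$ is certified, hence feasible, and (13) gives $f_\pi-f_{\widehat\pi}\le C'e$. Together with (12), this yields

$$
\Delta_{\widehat\pi}\le u_1+C'e,\qquad V(B)-F(\widehat g)\le\Delta_{\widehat\pi}+u_1 .
$$

By the first inequality, either $\Delta_{\widehat\pi}\le2u_1$ or $\Delta_{\widehat\pi}\le2C'e$. The regret is therefore at most $3u_1+\omega(2C'e)$.

For the last assertions, let $\delta'=\delta$. Since $\zeta\le\alpha$ and $e,\kappa_\pi\le1$,

$$
z^{\frac{2+2\alpha}{2+\alpha}}\le(KD/n)^{\frac{1+\alpha}{2+\alpha}}+e\cdot e^{\frac{\alpha}{2+\alpha}}\le r_n(\kappa_\pi).
$$

This settles $\zeta=0$. For $\zeta=\alpha$, use in addition $ez^{\alpha/(2+\alpha)}\le z^{(2+2\alpha)/(2+\alpha)}$. For other $\zeta$, use $z\le e\sqrt{1+D/\log2}$ and $e\le e/\kappa_\pi$. □

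### A.4 Proof of Corollary 1 and extension to learned partitions

In (i), $e=O(\sqrt{\log n/n})$, and Theorem 1 gives feasibility with probability at least $1-1/n$. An optimal router belongs to $\Pi_0$, so (6) applies for large $n$. Eventually only routers in $\Pi_0$ contribute to $\omega(Ce)$. This term is then zero if $\gamma<1/2$ and at most $C_\Delta n^{-\gamma}$ otherwise. The algorithm does not depend on $\delta'$, so taking $\delta'$ fixed and arbitrarily small gives the $O_p$ statement. Part (ii) is (5) with $\delta'=\delta$ and $\zeta=\alpha$. □

**Learned partitions.** If the partition is fitted on a separate third of the data, we condition on that third and all rates are unchanged.

Now let $\widehat\chi$ depend on the whole sample and lie in a class $\mathfrak X$ whose cells form a fixed VC class, as in Vu et al. (2027). Suppose the hypotheses of part (i) or (ii) hold in the following sense. The margin and representability conditions hold uniformly over $\mathfrak X$, and the gap or slack conditions hold for $\widehat\chi$ with probability tending to one. We show that the corresponding regret bound is attained with probability tending to one, with first term $(\log n/n)^{(1+\alpha)/(2+\alpha)}$.

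Group the partitions by how they label the contexts in the first third of the data. Using only those contexts, choose one representative from each group. By Sauer's lemma, the set $\mathfrak N$ of representatives has size $n^{O(1)}$. The disagreement sets of pairs of partitions form a fixed VC class. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with probability tending to one, every such set that misses these contexts has mass $O(\log n/n)$. Replacing $\widehat\chi$ by its representative therefore changes each $C_\pi$ by $O(\log n/n)$. It also changes each $V_\pi$ by $O(\log n/n)$: set the oracle rule to zero where the two partitions differ and use (9).

Run Algorithm 1 for this representative on the remaining data, with budget $B-n^{-1/2}$ and $\delta=1/(n|\mathfrak N|)$. With $\delta'=\delta$, a union bound makes Theorem 2 valid for all representatives at once, with probability at least $1-2/n$. For large $n$, every router that is feasible in this run is feasible at budget $B$ under $\widehat\chi$. An optimal router with slack $\kappa$ under $\widehat\chi$ retains slack $\kappa/2$. The benchmark and the relevant gaps thus change by $O(\log n/n)$. The preceding proof now applies with $e$ and $z$ of order $\sqrt{\log n/n}$.

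### A.5 Proof of Proposition 1

The law of $p_\sigma$ does not depend on $\beta$. By the Hardy–Littlewood weak-type inequality, the set of $\tau$ with $\sup_{r>0}\mathbb P(|p_\sigma-\tau|\le r)/r>L$ has measure at most an absolute constant times $1/L$.

The equation $F(d_\sigma^\star)=w\tau_\sigma$ is equivalent to $\beta^2=\varphi(\tau_\sigma)$, where $\varphi(\tau)=P(p_\sigma-\tau)_+/(\rho\tau)$. Comparison with the rule $d\equiv1$ gives $\tau_\sigma\ge\rho_0/(1+b_0)$. On $[\rho_0/(1+b_0),1]$, the function $\varphi$ is Lipschitz with a constant depending only on $\rho_0$ and $b_0$. The exceptional values of $\beta^2$ lie in the image under $\varphi$ of the exceptional cutoffs in this interval. □

## B PROOF OF THEOREM 3

We construct two experiments on one observation space, one for each term of (7).

### B.1 Common construction

Let $Z=(k,j)\in\{1,\dots,K\}\times\{0,\dots,D-3\}$ and $\chi(Z)=k$. Each plan returns one bit at cost $1$, and a joint plan runs its two constituents. The features are a constant, the returned bits, and the indicators of $j=1,\dots,D-3$. Put

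$$
s_0=\frac{\min\{1/2,\beta^2\}}{w},\qquad m_0=\min\Big\{\frac{s_0}{16},\frac{\beta^2}{32}\Big\},\qquad h_0=\min\Big\{\frac{s_0}4,\frac1{600}\Big\},
$$

and take $0<m\le m_0$ and $0<h\le h_0$. Following the boundary experiment of Anonymous (2027), let $q=(1-m)/2$ and let $\tau_0>0$ solve

$$
q(1-\tau_0)=\beta^2\tau_0(q+m\tau_0). \tag{18}
$$

Then $1-w\tau_0=\beta^2m\tau_0^2/q\in[0,1/2]$, so $s_0\le\tau_0\le1-s_0$ and $\beta^2\tau_0\le1$.

The cell $k$ is uniform. Independently of $k$, an item has one of two unobserved types.

- With probability $1-m$ it is *clear*. Then $j=0$, the label is a fair bit, and every plan returns the label.
- With probability $m$ it is *ambiguous*. Given $Z$ and all the bits $X$, its label has mean $\tau_0+\psi(Z,X)$, where $|\psi|\le2h$.

Thus $\rho\ge1/4$. For a rule $d$ that is correct on clear items, (18) gives

$$
H(d)\{F(d)/w-\tau_0\}=\mathbb E[\psi\,(d-\beta^2\tau_0);\ \text{ambiguous}]\in[-2mh,2mh].
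$$

Errors on clear items only subtract from the right side, so the upper bound holds for every rule. Every router has a rule that is correct on clear items, namely a returned bit. Since $H\ge\beta^2/4$,

$$
|\tau_\sigma-\tau_0|\le h/4\qquad\text{for all }\sigma\in\Pi\cup\Pi_2. \tag{19}
$$

**Checking margins.** Suppose $S_\sigma\ge h/4$ everywhere, and $S_\sigma\ge s_0/2$ outside a set of mass at most $h^a$, where $0\le a\le\alpha$. Considering the ranges $r<h/4$, $h/4\le r<s_0/2$, and $r\ge s_0/2$ shows that $\mathbb P(S_\sigma\le r)\le(4r/s_0)^a$. We therefore take $L=(4/s_0)^\alpha$.

**Bounding divergences.** All ambiguous label probabilities lie in $[s_0/2,1-s_0/2]$. On this interval, the Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le4(p-p')^2/s_0$. We bound divergences between training laws by revealing the type, which can only increase them.

A learner's policy will define a guess $\widehat\theta$ of a parameter vector $\theta$. Let $\mathrm{err}$ be the fraction of wrong coordinates, averaged over the deployment seed. We use the following form of Fano's inequality.

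**Lemma 3.** *Let each coordinate of $\theta$ range over $M'\ge2$ values. Suppose that, for each coordinate $i$, there are laws $Q_{i,\theta}$ not depending on $\theta_i$ such that $\mathrm{KL}(P_\theta^n,Q_{i,\theta})\le\frac16\log M'$ for all $\theta$. Then, for any guess, $\mathbb P_\theta(\mathrm{err}\ge1/8)\ge1/7$ for some $\theta$.*

*Proof.* Draw $\theta$ uniformly, and let $p$ be the probability that $\widehat\theta_i=\theta_i$. If the sample came from $Q_{i,\theta}$, this probability would be $1/M'$. By data processing, $\mathrm{kl}(p,1/M')\le\frac16\log M'$.

Now $\mathrm{kl}(3/4,1/2)>0.13>\frac16\log2$. For $M'\ge3$, we have $\mathrm{kl}(3/4,1/M')\ge\frac34\log M'-0.57>\frac16\log M'$. Hence $p\le3/4$ for each $i$, and $\mathbb E[\mathrm{err}]\ge1/4$. The claim follows because $\mathrm{err}\le1$. □

### B.2 Boundary experiment

On ambiguous items, let $j$ be uniform on $\{1,\dots,D-3\}$, let all bits equal $0$, and let $\psi=h\theta_{kj}$ with $\theta_{kj}\in\{-1,1\}$. Set

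$$
h=h_0(KD/n)^{1/(2+\alpha)},\qquad m=m_0h^\alpha .
$$

By (19), every oracle predicts the returned bit when $j=0$ and predicts $\mathbf 1\{\theta_{kj}=1\}$ otherwise. This rule lies in $\mathcal D_\sigma$. The margin check applies with $a=\alpha$ and with $a=\zeta$, so Assumptions 1–3 hold.

Let $\widehat\theta_{kj}=1$ if the policy predicts $1$ at context $(k,j)$ when all calls return $0$, and let $\widehat\theta_{kj}=-1$ otherwise. As the reference law for this coordinate, set $\psi=0$ at $(k,j)$. The divergence is at most

$$
\frac{4nmh^2}{s_0K(D-3)}\le h_0^2\le\frac{\log2}6,
$$

so Lemma 3 applies with $M'=2$. All plans return the same bit, so (10) holds for every policy. On the event $\mathrm{err}\ge1/8$, it gives

$$
V(B)-F(\widehat g)\ge\frac{mh}{32}=\frac{m_0h_0^{1+\alpha}}{32}\Big(\frac{KD}n\Big)^{\frac{1+\alpha}{2+\alpha}}. \tag{20}
$$

For some $\theta$, this event has probability at least $1/7>\delta$.

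### B.3 Route experiment

Let $\bar\kappa=\max\{\kappa,e\}$, which is at most $1/320$ when $c$ is small. Set

$$
h=h_0(e/\bar\kappa)^{2/(2+\zeta)},\qquad m=m_0h^\zeta,\qquad \xi=160\bar\kappa h\le h/2 .
$$

On ambiguous items, let $j=0$ and let the $M$ bits be independent and fair. For $\theta\in\mathcal A^K$, put

$$
\psi=h+\xi(2X_{\theta_k}-1).
$$

**Verifying the assumptions.** Given one bit, or two equal bits, the item is ambiguous with probability at most $m$. The posterior is then within $m$ of that bit, so $S_\sigma\ge s_0/2$ by (19). In particular, Assumption 2 holds, and the oracle of each single router is its returned bit.

Two unequal bits occur with probability at most $m$, and they identify the item as ambiguous. The posterior is then at least $\tau_0+h/2\ge\tau_\sigma+h/4$. Each joint oracle is therefore the OR of its bits, and the margin check with $a=\zeta$ gives Assumption 3.

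**What extra calls can gain.** Let $d^\circ=X_{\theta_k}$ be the oracle of the router $k\mapsto\theta_k$, and let $\tau=F(d^\circ)/w$ be its cutoff. For a policy $g$ with prediction $d_g$, identity (9) gives

$$
V(B)-F(g)\ge F(d^\circ)-F(g)=\frac{w}{H(d_g)}\,\mathbb E[(Y-\tau)(d^\circ-d_g)]. \tag{21}
$$

Condition on the cell $k$ and the deployment seed, so that the policy is a deterministic decision tree. Let $\ell$ be the conditional expectation of $(Y-\tau)(d^\circ-d_g)$, and let $N$ be the conditional expected number of calls. Let $\widehat\theta_k$ be the first plan called, or a fixed plan if there is no call. We claim that

$$
\ell+5mh(N-1)\ge\frac{m\xi}2\,\mathbf 1\{\widehat\theta_k\ne\theta_k\}. \tag{22}
$$

Clear items contribute a nonnegative amount to $\ell$. Ambiguous items contribute at least $-2mh$, because $|\tau_0+\psi-\tau|\le2h$. There are three cases.

- *The tree errs on one of the two clear patterns.* This includes every tree that makes no call. Clear items then contribute at least $q\min\{\tau,1-\tau\}\ge s_0/8$. The left side of (22) is at least $s_0/8-7mh\ge mh$.
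- *The tree is correct on clear items and sometimes makes a second call.* The first bit is fair, so $N\ge3/2$. The left side of (22) is at least $mh/2$.
- *The tree is correct on clear items and always makes exactly one call, to a plan $a$.* It must output $X_a$. If $a=\theta_k$, then $\ell=0$. Otherwise, independence of the ambiguous bits gives

$$
\ell=m\xi\,\mathbb E[(2X_{\theta_k}-1)(X_{\theta_k}-X_a)\mid\text{ambiguous}]=m\xi/2.
$$

This proves (22). Average it over cells and seeds. If $C(g)\le1+\kappa$ and $\mathrm{err}\ge1/8$, the expectation in (21) is at least $m\xi/16-5mh\kappa\ge5mh\bar\kappa$. Since $H\le w$,

$$
V(B)-F(g)\ge5mh\bar\kappa=5m_0h_0^{1+\zeta}\,e\min\{1,e/\kappa\}^{\frac{\zeta}{2+\zeta}}. \tag{23}
$$

**The best plans cannot be identified.** Our parameters satisfy

$$
\frac{16nm\xi^2}{s_0}\le160^2h_0^2\,ne^2\le\frac{K\log M+\log(4/\delta)}{12}. \tag{24}
$$

Suppose first that $K\log M\ge\log(4/\delta)$. As the reference law for coordinate $k$, set $\xi=0$ in cell $k$. By (24), the divergence is at most $4nm\xi^2/(s_0K)\le\frac16\log M$. Lemma 3 gives $\mathbb P_\theta(\mathrm{err}\ge1/8)\ge1/7>\delta$ for some $\theta$.

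Otherwise, compare $\theta\equiv a$ with $\theta\equiv a'$, where $a\ne a'$. Their label probabilities differ by at most $2\xi$, so (24) bounds the divergence between their training laws by $\frac16\log(4/\delta)$. The two corresponding values of $\mathrm{err}$ sum to at least one. The Bretagnolle–Huber inequality states that $Q(E)+Q'(E^c)\ge\frac12\exp\{-\mathrm{KL}(Q,Q')\}$ for any laws $Q,Q'$ and event $E$ (Tsybakov, 2009, Lemma 2.6). Hence, under one of the two laws, $\mathrm{err}\ge1/2$ with probability at least $\frac14(\delta/4)^{1/6}>\delta$.

In either case there is a law under which, with probability greater than $\delta$, the policy exceeds the budget or satisfies (23).

**Combining the bounds.** Choose whichever experiment gives the larger of the bounds (20) and (23). That bound is at least a constant times $r_n(\kappa)$, which proves (8). □
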